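# The Value Function of a Mixed-Integer Program as a Minimum of Rank-One Gomory Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow proved that the value function of a rational mixed-integer program which is bounded in value agrees, on the feasible right-hand sides, with a minimum of finitely many Gomory functions. We show that these functions can be chosen with no nested ceilings. Each needs at most $m+1$ distinct ceilings if the program has $m$ rows, and at most $m+2$ if the right-hand side is a linear function of $m$ parameters. Both counts are best possible for every $m$, even when nesting is permitted. The number of functions in the minimum, however, is unbounded for programs with seven rows, whatever Gomory functions are used.

---

We consider the family of mixed-integer programs

$$(\mathrm{PMIP}_v)\qquad \begin{array}{ll} & \inf\ cx+dy\\ \text{subject to} & Ax+By=Cv\\ & x,y\ge 0,\quad x \text{ integer.}\end{array}$$

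Here $A,B,C,c,d$ are rational, $x$ has $n$ components, and the parameter $v$ ranges over $\mathbb R^m$, $m\ge1$. Following Blair and Jeroslow [4], we call such a program *pre-multiplied*. It is *ordinary* if $C$ is the identity, in which case $m$ is the number of rows. We write $S$ for the set of feasible $v$ and $z(v)$ for the optimal value. Every program in this paper satisfies $z(0)=0$; the only alternative is that $z=-\infty$ on all of $S$.

Gomory functions are built from rational linear forms by sums, maxima, non-negative rational multiples and ceilings. The value function of a pure integer program agrees on $S$ with one Gomory function [5]. This fails when there are continuous variables. Blair and Jeroslow showed that $z$ is then the minimum of finitely many Gomory functions [4, thm. 6.5]. Blair [3] later gave a more explicit formula for ordinary programs (see also [2]):

$$z(b)=\min_E\ \big\{G(E\lfloor E^{-1}b\rfloor)+w_E\,(b-E\lfloor E^{-1}b\rfloor)\big\}.$$

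In it $E$ runs over finitely many nonsingular matrices, the $w_E$ are linear forms, and $G$ is a single Gomory function. Basu, Martin, Ryan and Wang [1] describe all mixed-integer representable sets by formulas of a similar kind with constant terms.

The Gomory functions in [3] and [4] come from the theory of pure integer programs. There the depth to which ceilings must be nested reflects Chvátal rank. It is bounded in terms of the constraint matrix [6], but not in terms of the number of rows.

Our main result is that the minimum, introduced to cope with continuous variables, makes nesting unnecessary. For all $v\in S$,

$$(1.1)\qquad z(v)=\min_\nu\ \max_l\ \Big\{\mu^{\nu l}v+\sum_{j=1}^{k}\alpha_{\nu lj}\lceil\lambda^{\nu j}v\rceil\Big\},\qquad \alpha_{\nu lj}\ge0.$$

The index sets are finite and the coefficients are rational. We have $k=m+1$ for ordinary programs and $k=m+2$ for pre-multiplied ones, regardless of the number of variables and the size of the data.

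Descriptions with one level of rounding are known outside the class of Gomory functions. A function definable in mixed linear arithmetic is piecewise affine in the integer and fractional parts of its argument [9]. Pure integer value functions are restrictions of convex functions on suitable residue classes [7], [14]. Kannan [13] and Eisenbrand and Shmonin [8] obtain candidate integer solutions by rounding in unimodular coordinates, on each part of a partition of the right-hand sides. These descriptions use additive constants and case distinctions. Formula (1.1) uses neither: each term of the minimum is subadditive and bounds $z$ from above on all of $S$. To our knowledge, no bound in terms of $m$ alone was known for the depth or the number of ceilings in such terms.

Section 2 fixes notation and assembles the tools. These are unimodular subdivision of cones and the proximity argument of Cook, Gerards, Schrijver and Tardos [6].

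Section 3 proves (1.1). The same ceilings also decide feasibility and produce an optimal solution. We deduce a normal form for the real-valued mixed Gomory functions of [4].

Section 4 shows that $m+1$ and $m+2$ cannot be lowered, and that without the minimum the depth is unbounded.

Section 5 turns to the number of terms. For each $k$ we give an ordinary program with seven rows whose value function is not a minimum of $k$ Gomory functions.

## 2. Definitions and Preliminary Results

We write $\alpha^+=\max\{\alpha,0\}$. Vectors are rounded componentwise, and distances are in the maximum norm unless stated otherwise.

**A. Gomory functions.** A *formula* is a finite list of functions on $\mathbb R^m$. Each entry is a rational linear form, the sum or maximum of two earlier entries, a non-negative rational multiple of an earlier entry, or the ceiling of an earlier entry. The last entry is a *Gomory function*. It is a *Chvátal function* if no maximum is used.

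A function has *rank at most $r$* if it has a formula in which ceilings are nested at most $r$ deep. It has *at most $k$ ceilings* if it has a formula with at most $k$ ceiling steps. Thus a ceiling whose value is used several times is counted once.

**Definition 2.1:** Let $\Lambda$ be a rational matrix with rows $\lambda^1,\dots,\lambda^k$. The class $\mathcal R(\Lambda)$ consists of the maxima of finitely many functions

$$\mu v+\sum_{j=1}^k\alpha_j\lceil\lambda^jv\rceil,\qquad \mu\text{ and }\alpha_j\text{ rational},\quad \alpha_j\ge0.$$

Members of $\mathcal R(\Lambda)$ are Gomory functions of rank at most one with at most $k$ ceilings. The class is closed under sums, maxima and non-negative rational multiples.

Parts (i) and (ii) of the next statement go back to [5]. Part (iii) is a local property in the spirit of [4, lemma 4.3].

**Proposition 2.2:** Let $F$ be a Gomory function of rank at most $r$.

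(i) $F(0)=0$ and $F(v+v')\le F(v)+F(v')$.

(ii) $F$ is a maximum of finitely many Chvátal functions of rank at most $r$.

(iii) For any $p,u\in\mathbb R^m$ there is $\varepsilon>0$ such that $F(p+\theta u)$ is an affine function of $\theta$ on $(0,\varepsilon)$, its limit as $\theta\downarrow0$ is at least $F(p)$, and

$$F(p+\theta u)+F(p-\theta u)\ge2F(p)\qquad(0<\theta<\varepsilon).$$

*Proof:* Each operation preserves (i). For (ii), move the maxima outward through the other operations, all of which are non-decreasing.

For (iii), first let $f$ be a Chvátal function. We claim that there are numbers $\sigma$ and $\gamma_+,\gamma_-\ge0$ such that

$$f(p\pm\theta u)=f(p)+\gamma_\pm\pm\sigma\theta$$

for all small $\theta>0$. This holds for linear forms and is preserved by sums and non-negative multiples. If it holds for $f$, then each of $\lceil f(p\pm\theta u)\rceil$ is constant for small $\theta>0$ and at least $\lceil f(p)\rceil$. So it holds for $\lceil f\rceil$, and the claim follows.

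By (ii), $F(p+\theta u)$ is affine for small $\theta>0$. For the two inequalities, apply the claim to a Chvátal function $f\le F$ with $f(p)=F(p)$. Q.E.D.

**B. Elimination of the continuous variables.** As in [4, section 3], we project onto the integer variables.

**Lemma 2.3:** There are a function $\varphi(x,v)=\max_l\,(a_lx+b_lv)$, a system $W_ix\ge U_iv$ indexed by a disjoint union $I_0\cup I_1$, and a set $\mathcal X$ of $n\times m$ matrices with the properties below. All index sets and $\mathcal X$ are finite, all data are rational, and the $W_i$ are integer.

(i) A vector $x\in\mathbb R^n$ satisfies $Wx\ge Uv$ if and only if $x\ge0$ and $Ax+By=Cv$ for some $y\ge0$. The least value of $cx+dy$ over such $y$ is $\varphi(x,v)$.

(ii) $U_iv$ is an integer for $i\in I_0$ and $v\in S$. If the program is ordinary, some $u$ has $U_iu>0$ for all $i\in I_1$.

(iii) For each $v\in S$ there is $X\in\mathcal X$ such that $Xv$ minimizes $\varphi(\cdot,v)$ over the real solutions of $Wx\ge Uv$.

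*Proof:* Write the cone generated by the columns of $B$ as $\{u\mid\Theta^0u=0,\ \Theta^1u\ge0\}$, where $\Theta^1u^0>0$ at a relative interior point $u^0$. Scale the rows so that $\Theta^0A$ and $\Theta^1A$ are integer. Let $I_0$ index the inequalities $x\ge0$ and $\pm\Theta^0Ax\ge\pm\Theta^0Cv$. Let $I_1$ index $-\Theta^1Ax\ge-\Theta^1Cv$. This gives the first assertion of (i). It also gives (ii), with $u=-u^0$.

No real $(x,y)\ge0$ has $Ax+By=0$ and $cx+dy<0$. Otherwise an integer one would, contrary to $z(0)=0$. Hence the linear program in $y$ for fixed $x$, and the linear program in $(x,y)$, attain their minima whenever they are feasible. Duality for the first gives $\varphi$. The second has a basic optimal solution, and the solution belonging to a given basis is a rational linear function of $v$. This gives $\mathcal X$. Q.E.D.

Thus $z(v)=\inf\{\varphi(x,v)\mid x\in\mathbb Z^n,\ Wx\ge Uv\}$. A real minimizer as in (iii) will be called *LP-optimal* for $v$.

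**C. Unimodular cones.** A cone in $\mathbb R^k$ is *unimodular* if it is generated by part of a basis of $\mathbb Z^k$.

**Theorem 2.4** [10, section 2.6]**:** A pointed rational polyhedral cone of dimension $q$ is the union of finitely many unimodular cones of dimension $q$.

**Lemma 2.5:** Let $K$ be a rational polyhedral cone of dimension $q$, and let finitely many rational linear forms be given. Then $K$ is the union of finitely many unimodular cones of dimension $q$, on each of which no given form takes both positive and negative values.

*Proof:* Add the coordinate forms to the list. For each form $f$ impose one of $f\ge0$ and $f\le0$. The resulting subcones of $K$ are pointed and cover $K$. Those of dimension $q$ already cover $K$, since their union is closed and dense in $K$. Apply theorem 2.4 to each of them. Q.E.D.

Suppose $f$ does not take both signs on the cone generated by $g_1,\dots,g_q$. If $\Delta=\sum\Delta_jg_j$ and $0\le s_j\le\Delta_j$, then

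$$(2.1)\qquad \sum_{j=1}^q(fg_j)^+s_j\le(f\Delta)^+.$$

Indeed, either all $fg_j\le0$ and the left side is zero, or all $fg_j\ge0$ and it is at most $f\Delta$.

**D. Proximity.** We use Hoffman's theorem [12] in the following form. There is a constant $\eta$, computable from $W$, such that whenever $Wx\ge u$ has a real solution, every $x\in\mathbb R^n$ is within distance $\eta\max_i(u_i-W_ix)^+$ of one. The proof of (i) below is the argument of [6].

**Lemma 2.6:** There are positive rationals $D,\rho$ such that, for every $v\in S$:

(i) each LP-optimal $\bar x$ is within distance $D$ of an integer $x^*$ with $Wx^*\ge Uv$ and $\varphi(x^*,v)=z(v)$;

(ii) for every $x\in\mathbb R^n$,
$$z(v)\le\varphi(x,v)+\rho\max\{1,\ \max_i(U_iv-W_ix)\}.$$

*Proof:* Apply lemma 2.5 to $\mathbb R^n$ and the forms $W_i,a_l$. Let $D$ bound the sum of the norms of the generators of each resulting cone.

Given an integer $x$ with $Wx\ge Uv$, write $x-\bar x=\sum\Delta_jg_j$ in one of these cones. Put

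$$x'=x-\sum\lfloor\Delta_j\rfloor g_j=\bar x+\sum(\Delta_j-\lfloor\Delta_j\rfloor)g_j.$$

This is an integer vector within distance $D$ of $\bar x$. By (2.1), $fx'\le\max\{f\bar x,fx\}$ for $f=-W_i$ and for $f=a_l$. Hence $Wx'\ge Uv$, and

$$\varphi(x',v)\le\max\{\varphi(\bar x,v),\varphi(x,v)\}=\varphi(x,v).$$

Only finitely many integer vectors lie within distance $D$ of $\bar x$, so (i) follows.

Let $\beta=\max_l\|a_l\|_1$. By (i), $z(v)\le\varphi(\bar x,v)+\beta D$. By Hoffman's theorem, every $x\in\mathbb R^n$ satisfies

$$\varphi(\bar x,v)\le\varphi(x,v)+\beta\eta\max_i(U_iv-W_ix)^+.$$

So (ii) holds for any $\rho\ge\beta(D+\eta)$. Q.E.D.

## 3. Value Functions are Minima of Rank-One Functions

The plan is to reach an integer optimum from an LP optimum by rounding up once in a suitable lattice basis. We choose the basis so that the constraints and the linear pieces of the objective vary monotonically between the two optima. The roundings which would enter with negative coefficients can then be dropped without loss.

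We first replace the $n$ integer variables by $m+1$. As in [3] and [7], the parameter is split into a lattice point and a bounded remainder. The remainder would give rise to additive constants, which Gomory functions do not allow. We therefore multiply these constants by a new integer variable $\tau$.

Fix a positive integer $N$ such that $NU$ and all $NX$, $X\in\mathcal X$, are integer.

**Definition 3.1:** A *pattern* is a triple $(X,p,\kappa)$ with $X\in\mathcal X$, $p\in\mathbb Z^n$ and $\kappa\in\mathbb Z^{I_1}$. Given a pattern, for $t=(w,\tau)\in\mathbb R^m\times\mathbb R$ put

$$Pt=NXw+p\tau,\qquad H_it=NU_iw+\kappa_i\tau\quad(i\in I_1),\qquad Tv=(v/N,\,0),$$

$$\psi_i(t,v)=\begin{cases}W_iPt-U_iv,& i\in I_0,\\ W_iPt-H_it,& i\in I_1,\end{cases}$$

$$K=\{\Delta\in\mathbb R^{m+1}\mid H_i\Delta\ge0\text{ for all }i\in I_1\}.$$

We call $t$ *admissible* for $v$ if $t$ is integer, $t-Tv\in K$, and $\psi_i(t,v)\ge0$ for all $i$.

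Note that $PTv=Xv$ and $H_iTv=U_iv$. Writing $E_i\Delta=\psi_i(\Delta,0)$, we therefore have, for every $i$,

$$(3.1)\qquad \psi_i(Tv+\Delta,v)=W_iXv-U_iv+E_i\Delta.$$

Since $P$, $W_i$ and $H_i$ have integer coefficients, lemma 2.3(ii) gives

$$(3.2)\qquad \psi_i(t,v)\in\mathbb Z\quad\text{for }t\in\mathbb Z^{m+1},\ v\in S.$$

**Lemma 3.2:** (i) If $t$ is admissible for $v$, then $Pt$ is an integer solution of $Wx\ge Uv$.

(ii) There is a finite list of patterns with the following property. For each $v\in S$, one of them has $Xv$ LP-optimal and has an admissible $t^*$ with $\varphi(Pt^*,v)=z(v)$.

*Proof:* In (i) the inequalities indexed by $I_0$ are immediate. For $i\in I_1$ we have $W_iPt\ge H_it\ge H_iTv=U_iv$.

For (ii), choose $X\in\mathcal X$ with $Xv$ LP-optimal, and choose $x^*$ by lemma 2.6(i) with $\bar x=Xv$. Put

$$w^*=\lfloor v/N\rfloor,\qquad r=v-Nw^*,\qquad p=x^*-NXw^*,\qquad\kappa_i=\lceil U_ir\rceil.$$

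Here $r\in[0,N)^m$, and $p=(x^*-Xv)+Xr$ is integer. So $p$ and $\kappa$ satisfy bounds independent of $v$. The list consists of all patterns within these bounds.

Let $t^*=(w^*,1)$, so that $Pt^*=x^*$. For $i\in I_0$ we have $\psi_i(t^*,v)\ge0$ because $x^*$ is feasible. For $i\in I_1$ we have $H_it^*=\lceil U_iv\rceil$. This is at least $U_iv=H_iTv$, and at most the integer $W_ix^*$. Hence $t^*$ is admissible. Q.E.D.

Now fix a pattern from the list and let $q=\dim K$. Apply lemma 2.5 to $K$ and the forms $E_i$ and $a_lP$. Take one of the resulting cones, with generators $g_1,\dots,g_q$, and extend these to a basis $g_1,\dots,g_{m+1}$ of $\mathbb Z^{m+1}$. Define rational linear forms $\lambda^0,\dots,\lambda^{m+1}$ by

$$Tv=\sum_{j=1}^{m+1}(\lambda^jv)\,g_j,\qquad \lambda^0=-\sum_{j>q}\lambda^j.$$

Put $s_j(v)=\lceil\lambda^jv\rceil-\lambda^jv\ge0$. Rounding $Tv$ up in this basis gives the integer vector

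$$t(v)=\sum_{j=1}^{m+1}\lceil\lambda^jv\rceil g_j=Tv+\sum_{j=1}^{m+1}s_j(v)g_j.$$

To the pattern and the cone we attach four functions:

$$(3.3)\qquad \pi(v)=\lceil\lambda^0v\rceil+\sum_{j>q}\lceil\lambda^jv\rceil=s_0(v)+\sum_{j>q}s_j(v),$$

$$(3.4)\qquad G(v)=\pi(v)+\max\Big\{0,\ \max_i\Big[U_iv-W_iXv+\sum_{j=1}^q(-E_ig_j)^+s_j(v)\Big]\Big\},$$

$$(3.5)\qquad V(v)=\max_l\Big[a_lXv+b_lv+\sum_{j=1}^q(a_lPg_j)^+s_j(v)\Big],$$

$$(3.6)\qquad F(v)=V(v)+\rho\,G(v).$$

Every ceiling has a non-negative coefficient. So all four functions lie in $\mathcal R(\Lambda)$, where $\Lambda$ has rows $\lambda^0,\dots,\lambda^{m+1}$. Also $\pi$ takes non-negative integer values, and $G\ge0$.

**Lemma 3.3:** (i) Suppose that $G(v)=0$, or that $v\in S$ and $G(v)<1$. Then $t(v)$ is admissible for $v$, and $\varphi(Pt(v),v)\le V(v)$.

(ii) $F(v)\ge z(v)$ for all $v\in S$.

*Proof:* Under either hypothesis of (i), $\pi(v)<1$. Hence $\pi(v)=0$, and $s_j(v)=0$ for $j>q$. Therefore

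$$t(v)-Tv=\sum_{j=1}^qs_j(v)g_j\in K.$$

By (3.1) and (3.4), $\psi_i(t(v),v)\ge-G(v)$ for all $i$. This gives $\psi_i(t(v),v)\ge0$, directly if $G(v)=0$ and by (3.2) in the other case. So $t(v)$ is admissible. Since $Pt(v)=Xv+\sum_{j=1}^qs_j(v)Pg_j$, (3.5) gives $\varphi(Pt(v),v)\le V(v)$.

For (ii), let $v\in S$. If $G(v)<1$, then (i) and lemma 3.2(i) give $z(v)\le V(v)\le F(v)$. If $G(v)\ge1$, then

$$G(v)\ge\max\{1,\ \max_i(U_iv-W_iXv)\}\qquad\text{and}\qquad V(v)\ge\varphi(Xv,v).$$

Lemma 2.6(ii) with $x=Xv$ now gives $z(v)\le F(v)$. Q.E.D.

**Lemma 3.4:** For each $v\in S$, some listed pattern and one of its cones give $G(v)=0$ and $F(v)=z(v)$.

*Proof:* Take the pattern and the vector $t^*$ of lemma 3.2(ii). The vector $\Delta=t^*-Tv$ lies in $K$, and hence in one of the cones. Write $\Delta=\sum_{j=1}^q\Delta_jg_j$ with $\Delta_j\ge0$.

The coordinates of $t^*$ in the basis $g_1,\dots,g_{m+1}$ are integers. They are $\lambda^jv+\Delta_j$ for $j\le q$ and $\lambda^jv$ for $j>q$. Hence $0\le s_j(v)\le\Delta_j$ for $1\le j\le q$, and $\pi(v)=0$.

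By (2.1) and (3.1), the $i$-th bracket in (3.4) is at most

$$U_iv-W_iXv+(-E_i\Delta)^+=\max\{U_iv-W_iXv,\ -\psi_i(t^*,v)\}.$$

This is non-positive, because $WXv\ge Uv$ and $t^*$ is admissible. So $G(v)=0$.

Likewise, the $l$-th bracket in (3.5) is at most

$$a_lXv+b_lv+(a_lP\Delta)^+=\max\{a_lXv+b_lv,\ a_lPt^*+b_lv\}.$$

Thus $F(v)=V(v)\le\max\{\varphi(Xv,v),\varphi(Pt^*,v)\}$. The right side equals $z(v)$, since $Xv$ is LP-optimal. Lemma 3.3(ii) gives the reverse inequality. Q.E.D.

**Theorem 3.5:** Let $(\mathrm{PMIP}_v)$ have rational data and $z(0)=0$. Put $k=m+1$ if it is ordinary, and $k=m+2$ otherwise. One can construct finitely many rational $k\times m$ matrices $\Lambda_\nu$, functions $F_\nu,G_\nu\in\mathcal R(\Lambda_\nu)$, and integer $n\times k$ matrices $M_\nu$ such that:

(i) $z(v)=\min_\nu F_\nu(v)$ for all $v\in S$;

(ii) a vector $v\in\mathbb R^m$ lies in $S$ if and only if $\min_\nu G_\nu(v)\le0$;

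(iii) for each $v\in S$ some $\nu$ has $G_\nu(v)\le0$ and $F_\nu(v)=z(v)$, and for every such $\nu$ there is an optimal solution with $x=M_\nu\lceil\Lambda_\nu v\rceil$.

*Proof:* Let $\nu$ run over the pairs formed by a listed pattern and one of its cones. Define $G_\nu$ and $F_\nu$ by (3.4) and (3.6). Let $M_\nu$ have the column $Pg_j$ for $\lambda^j$, $j\ge1$, and a zero column for $\lambda^0$. Then $M_\nu\lceil\Lambda_\nu v\rceil=Pt(v)$. Each step of the construction is effective.

Statement (i) follows from lemmas 3.3(ii) and 3.4. If $G_\nu(v)\le0$, then lemmas 3.3(i) and 3.2(i) show that $Pt(v)$ is feasible for $v$, with value at most $F_\nu(v)$. Together with lemma 3.4, this gives (ii) and (iii). So the theorem holds with $k=m+2$.

If the program is ordinary, take $u$ from lemma 2.3(ii). Then $H_i(u,0)=NU_iu>0$ for all $i\in I_1$, so $K$ has an interior point and $q=m+1$. Hence $\lambda^0=0$, and this row may be deleted. Q.E.D.

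The *infimal convolution* of $f_1,\dots,f_h$ is the function

$$v\mapsto\inf\{f_1(v^1)+\dots+f_h(v^h)\mid v^1+\dots+v^h=v\}.$$

The *mixed Gomory functions* of [4] are obtained by allowing this operation, in any order and any number of times, alongside those of section 2A. By [4, thm. 6.6], a mixed Gomory function with $f(0)>-\infty$ is the value function of a pre-multiplied program which is feasible for every $v$. We can now remove the induction from this description.

**Corollary 3.6:** For $f:\mathbb R^m\to\mathbb R$ the following are equivalent.

(a) $f$ is a mixed Gomory function.

(b) $f$ is the value function of a pre-multiplied program with $S=\mathbb R^m$.

(c) $f$ is subadditive, and is the minimum of finitely many Gomory functions, each of rank at most one and with at most $m+2$ ceilings.

(d) $f$ is the infimal convolution of finitely many Gomory functions of the kind described in (c).

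*Proof:* The theorem just quoted shows that (a) implies (b). Value functions are subadditive, so (b) implies (c) by theorem 3.5.

Assume (c), with $f=\min_\nu F_\nu$. As in [4, lemma 6.8], $f(v)\le\sum f(v^\nu)\le\sum F_\nu(v^\nu)$ whenever $\sum v^\nu=v$. Equality holds when $v^\nu=v$ for a minimizing index and the other $v^\nu$ are zero. This gives (d). Finally, (d) implies (a) by definition. Q.E.D.

In particular, a Gomory function of any rank is a minimum as in (c). Also, every value function agrees on $S$ with a mixed Gomory function [4, thm. 6.6]. So with $k=m+2$ the minimum in (1.1) can be made subadditive on all of $\mathbb R^m$, as it is in [4, thm. 6.5].

## 4. Some Lower Bounds

Let $e_1,\dots,e_m$ be the unit vectors, and put

$$M=\{v\in\mathbb Z^m\mid v\ge0,\ v_1\ne1\}.$$

Let $z_1(v)$ be the $\ell_1$-distance from $v$ to $M$. This is the value function of an ordinary program with $m$ rows. Its integer columns are $2e_1,3e_1,e_2,\dots,e_m$, at cost $0$. Its continuous columns are $\pm e_1,\dots,\pm e_m$, at cost $1$.

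The function $z_2=\lceil z_1\rceil$ is a pre-multiplied value function on $\mathbb R^m$: minimize a new integer variable which is constrained to be at least the old objective. Both $z_1$ and $z_2$ are finite, vanish on $M$, and are positive elsewhere.

**Lemma 4.1:** $M$ is not a finite union of sets of the form

$$Y=\{v\mid(t,v)\in Q\text{ for some }t\in\mathbb Z^k\},$$

where $Q\subseteq\mathbb R^k\times\mathbb R^m$ is a rational polyhedral cone whose projection $Q'$ on $\mathbb R^k$ has dimension at most $m$.

*Proof:* Consider one such set $Y\subseteq M$. Choose an integer $t$ in the relative interior of $Q'$. It is the projection of a relative interior point $(t,v)$ of $Q$. If the span of $Q$ contained $(0,u)$ with $u\ne0$, then $Y$ would contain a segment through $v$, which is impossible. So there is a rational linear map $R$ on the span of $Q'$ with

$$Q=\{(t,Rt)\mid t\in Q'\}.$$

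If $R$ is not onto $\mathbb R^m$, then $Y$ lies in a proper subspace. If it is onto, it is a bijection, since $\dim Q'\le m$. In that case $Y=\Gamma\cap K$, where $K=RQ'$ is a closed cone and $\Gamma=R(\mathbb Z^k\cap\operatorname{span}Q')$ is a rational lattice of rank $m$.

Suppose $M$ is a finite union of sets of these two kinds. Choose $N\ge1$ such that each of the lattices contains $N\mathbb Z^m$. Let $O$ consist of the vectors with all components positive which lie in none of the proper subspaces and in none of those cones $K$ that omit $e_1$. Then $O$ is an open cone. It is non-empty, because the excluded cones all miss a neighborhood of $e_1$.

Thus $O$ contains arbitrarily large balls, and so it contains some $v\in e_1+N\mathbb Z^m$ with $v_1>1$. Since $v\in M$, it lies in one of the sets $\Gamma\cap K$. By the definition of $O$, this $K$ contains $e_1$. Also $e_1\in v+N\mathbb Z^m\subseteq\Gamma$. Hence $e_1\in M$, a contradiction. Q.E.D.

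The next lemma is the usual replacement of ceilings by integer variables [5], [1].

**Lemma 4.2:** If a Gomory function $F$ has at most $k$ ceilings, then

$$F(v)=\min\{\Phi(t,v)\mid t\in\mathbb Z^k,\ (t,v)\in Q_0\},$$

where $\Phi$ is a maximum of finitely many rational linear forms and $Q_0\subseteq\mathbb R^k\times\mathbb R^m$ is a rational polyhedral cone with non-empty interior.

*Proof:* By adding unused steps, assume that a formula for $F$ has exactly $k$ ceiling steps. Call their results $t_1,\dots,t_k$. By induction, every entry of the formula is a maximum of rational linear forms in $v$ and the $t_j$ computed so far, with non-negative coefficients on the $t_j$. Thus

$$t_j=\lceil\Phi_j(t_1,\dots,t_{j-1},v)\rceil,\qquad F(v)=\Phi(t,v),$$

where $\Phi_j$ and $\Phi$ are maxima of this kind. Define $Q_0$ by the inequalities $t_j\ge\Phi_j(t_1,\dots,t_{j-1},v)$.

By monotonicity, the computed vector $t$ is the componentwise least integer solution of these inequalities, and it minimizes $\Phi$. Choosing $t_1,\dots,t_k$ large in turn makes all the inequalities strict, so $Q_0$ has an interior point. Q.E.D.

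**Theorem 4.3:** Let $m\ge1$. The ordinary value function $z_1$ is not a minimum of finitely many Gomory functions with at most $m$ ceilings each. The pre-multiplied value function $z_2$ is not a minimum of finitely many Gomory functions with at most $m+1$ ceilings each. No restriction on rank is needed.

*Proof:* Suppose there is such a representation, and let $k=m$ or $k=m+1$ accordingly. Then $M$ is the union of the sets $\{v\mid F(v)\le0\}$ over its terms $F$. By lemma 4.2, each of these sets equals

$$\{v\mid(t,v)\in Q\text{ for some }t\in\mathbb Z^k\},\qquad Q=Q_0\cap\{\Phi\le0\}.$$

For $z_1$ this contradicts lemma 4.1.

For $z_2$, let $(t,v)\in Q$ with $t$ integer, so that $v\in M$. Let $Q_0'$ be the projection of $Q_0$ on $\mathbb R^{m+1}$. We claim that $t$ is on the boundary of $Q_0'$.

Otherwise $t$ is the projection of an interior point of $Q_0$. The convex set $\{v'\mid(t,v')\in Q_0\}$ then contains points $v'\ne v$ arbitrarily close to $v$. Those close enough lie outside $M$, so

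$$1\le z_2(v')\le F(v')\le\Phi(t,v').$$

But $\Phi(t,v')$ tends to $\Phi(t,v)\le0$. This proves the claim.

The boundary of $Q_0'$ lies in finitely many rational hyperplanes through the origin, each of dimension $m$. Restricting $t$ to each of them in turn expresses $\{v\mid F(v)\le0\}$ as a finite union of sets of the form in lemma 4.1. Again that lemma is contradicted. Q.E.D.

The minimum is needed in theorem 3.5 even when $z$ is itself a Gomory function. This follows from the known link between Chvátal functions and cutting planes [5].

**Example 4.4:** For a positive integer $h$, consider the pure integer program

$$\min\ -x_1\quad\text{subject to}\quad x_1-2hx_2+x_3=b_1,\quad x_1+2hx_2+x_4=b_2,\quad x\ge0\text{ integer}.$$

At $b=(0,2h)$ its value is $0$. In the coordinates $x_1,x_2$, its relaxation is the triangle with vertices $(0,0)$, $(0,1)$, $(h,\tfrac12)$. For $r<h$, the $r$-th Chvátal closure of this triangle contains $(h-r,\tfrac12)$ [15, chapter 23].

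Suppose a Gomory function of rank at most $r$ agrees with $z$ on $S$. By proposition 2.2(ii), some Chvátal function $f$ of rank at most $r$ has $f(b)=0$ and $f(A_j)\le z(A_j)\le c_j$ for each column $A_j$. Induction on the formula for $f$ shows that $\sum_jf(A_j)x_j\ge f(b)$ holds on the $r$-th closure, each ceiling being one Chvátal cut. Hence $-x_1\ge0$ on that closure, and so $r\ge h$.

Thus a single Gomory function needs rank at least $h$ here. By theorem 3.5, a minimum needs only rank one and three ceilings per term.

## 5. How Many Gomory Functions are Needed?

We have bounded the rank of each term, and its number of ceilings, in terms of $m$. We now show that there is no such bound on the number of terms, even if arbitrary Gomory functions are allowed. Proposition 2.2(iii) forbids a Gomory function to have a concave corner. In our example, subadditivity forces such a corner on one of the terms if there are too few of them.

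Fix $k\ge1$. Put $L=4k$, $J=[0,L+1]$ and $\Omega=\{0,1,\dots,2k\}^L$. Choose distinct integers $\tau_\omega$ for $\omega\in\Omega$, and define

$$a_\omega=(1,\tau_\omega,\tau_\omega^2,\tau_\omega^3,\tau_\omega^4,0,0),\qquad u(r)=(0,0,0,0,0,1,r),$$

$$b_\omega(r)=a_\omega+u(r),\qquad f_\omega(r)=\sum_{\ell=1}^L\omega_\ell\,(r-\ell).$$

The first five coordinates come from the moment curve. As in the theory of cyclic polytopes [11], they let us isolate any two indices from the others.

In this section $z$ is the value function of the following ordinary program with seven rows. For each $\omega$ it has an integer column $a_\omega$ of cost $0$, and continuous columns $b_\omega(0)$ and $b_\omega(L+1)$ of costs $f_\omega(0)$ and $f_\omega(L+1)$. Every column has first entry $1$, so $z(0)=0$.

Both $b_\omega$ and $f_\omega$ are affine in $r$. Hence the combinations of the two continuous columns of $\omega$ with total weight $\theta$ are the vectors $\theta b_\omega(r)$, $r\in J$, and their cost is $\theta f_\omega(r)$.

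**Lemma 5.1:** Let $r\in J$ and $\theta\ge0$. Let $\omega\ne\omega'$, and let $\alpha$ be a positive integer. Then

$$(5.1)\qquad z(a_\omega+\theta b_\omega(r))=\theta f_\omega(r),$$

$$(5.2)\qquad z(\alpha a_\omega+\alpha a_{\omega'}+u(r))=\min\{f_\omega(r),f_{\omega'}(r)\}.$$

*Proof:* The coefficients of the polynomial $(\tau-\tau_\omega)^2(\tau-\tau_{\omega'})^2$ define a linear form in the first five coordinates. It vanishes on the right-hand side in (5.2) and on the columns of $\omega$ and $\omega'$. It is positive on all other columns, which therefore cannot be used.

Let $x_\omega,x_{\omega'}$ be the two integer variables and $\theta_\omega,\theta_{\omega'}$ the two total continuous weights. Since $a_\omega$ and $a_{\omega'}$ are linearly independent,

$$x_\omega+\theta_\omega=x_{\omega'}+\theta_{\omega'}=\alpha.$$

So both weights are integers. By the sixth row their sum is $1$, so one is $1$ and the other is $0$. Both choices are feasible, and by the seventh row they cost $f_\omega(r)$ and $f_{\omega'}(r)$. This proves (5.2).

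For (5.1), the polynomial $(\tau-\tau_\omega)^2$ shows that only the columns of $\omega$ can be used. The last two rows force the continuous part to be $\theta b_\omega(r)$, and $x_\omega=1$ completes the solution. Q.E.D.

Suppose now that Gomory functions $F_1,\dots,F_k$ satisfy $z=\min_iF_i$ on $S$. If $F_i(a_\omega)>0$, let $R(\omega,i)$ be empty. Otherwise let $R(\omega,i)$ be the set of $r\in J$ for which some positive integer $\alpha$ satisfies

$$(5.3)\qquad F_i(\alpha a_\omega+\theta b_\omega(r))\le\theta f_\omega(r)\qquad\text{for all }\theta\in[0,1].$$

Since $F_i(a_\omega)\le0$ in this case, subadditivity shows that (5.3) remains true when $\alpha$ is increased.

**Lemma 5.2:** For each $\omega$, the sets $R(\omega,1),\dots,R(\omega,k)$ are intervals, possibly empty, which cover $J$. On any compact subinterval of $R(\omega,i)$, a single $\alpha$ serves in (5.3).

*Proof:* Fix $r\in J$. By proposition 2.2(iii), the $k$ functions $\theta\mapsto F_i(a_\omega+\theta b_\omega(r))$ are affine on some interval $(0,\varepsilon)$. By (5.1), their minimum is $\theta f_\omega(r)$. So one of them equals $\theta f_\omega(r)$ at infinitely many points, and hence throughout that interval.

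For this $i$, letting $\theta\downarrow0$ gives $F_i(a_\omega)\le0$. If $\alpha>1/\varepsilon$ and $0\le\theta\le1$, then

$$F_i(\alpha a_\omega+\theta b_\omega(r))\le\alpha F_i\big(a_\omega+(\theta/\alpha)b_\omega(r)\big)\le\theta f_\omega(r).$$

Thus $r\in R(\omega,i)$.

Next let $r',r''\in R(\omega,i)$, with integers $\alpha',\alpha''$ in (5.3). Let $r=\gamma r'+(1-\gamma)r''$, where $0\le\gamma\le1$. Then

$$(\alpha'+\alpha'')a_\omega+\theta b_\omega(r)=\big[\alpha'a_\omega+\gamma\theta\, b_\omega(r')\big]+\big[\alpha''a_\omega+(1-\gamma)\theta\, b_\omega(r'')\big].$$

By subadditivity, (5.3) holds at $r$ with $\alpha=\alpha'+\alpha''$. Q.E.D.

**Lemma 5.3:** Suppose $\omega$ and $\omega'$ differ in coordinate $\ell$ and in no other. Then there is no $i$ for which $\ell$ is interior to both $R(\omega,i)$ and $R(\omega',i)$.

*Proof:* Suppose there is such an $i$. By lemma 5.2, one $\alpha$ serves in (5.3) for both $\omega$ and $\omega'$ and for all $r$ near $\ell$. Put

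$$p(r)=(\alpha+1)(a_\omega+a_{\omega'})+u(r)=\big[\alpha a_\omega+b_\omega(r)\big]+(\alpha+1)a_{\omega'}.$$

Subadditivity and $F_i(a_{\omega'})\le0$ give $F_i(p(r))\le f_\omega(r)$. By symmetry, $F_i(p(r))\le f_{\omega'}(r)$. Since $F_i\ge z$ on $S$, (5.2) yields

$$F_i(p(r))=\min\{f_\omega(r),f_{\omega'}(r)\}$$

for $r$ near $\ell$. Now $f_\omega(r)-f_{\omega'}(r)=(\omega_\ell-\omega'_\ell)(r-\ell)$. So for all small $\theta>0$,

$$F_i(p(\ell+\theta))+F_i(p(\ell-\theta))=2F_i(p(\ell))-|\omega_\ell-\omega'_\ell|\,\theta.$$

This contradicts proposition 2.2(iii). Q.E.D.

**Theorem 5.4:** For every $k$ there is an ordinary program with seven rows, integer data and $z(0)=0$ whose value function does not agree on $S$ with any minimum of $k$ Gomory functions.

*Proof:* Take the program above and suppose that $F_1,\dots,F_k$ exist. Call a pair $(\omega,\ell)\in\Omega\times\{1,\dots,L\}$ *good* if $\ell$ is interior to $R(\omega,i)$ for some $i$.

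Fix $\omega$. The $k$ intervals of lemma 5.2 cover $J$ and have at most $2k$ endpoints. So at least $2k$ of the $4k$ values of $\ell$ give good pairs. Hence at least half of all pairs are good.

Now fix $\ell$. Divide $\Omega$ into classes of $2k+1$ members which agree outside coordinate $\ell$. By lemma 5.3, at most $k$ members of each class give good pairs. Hence fewer than half of all pairs are good, a contradiction. Q.E.D.

We do not know the least number of rows for which theorem 5.4 holds.
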